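# Nonlinear Gradient Projections Are Adaptive Linear Projections: A Sharp Structure Theorem and Globally Optimal Blackbox Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-based blackbox attacks rest on the hypothesis that the gradients of the target model lie in the range of a nonlinear map from a low-dimensional space $\mathbb R^n$. We determine what this hypothesis forces when it holds exactly. If the gradients of a $C^3$ function on $\mathbb R^m$ lie in any $n$-dimensional set, then the gradient at every input is determined by $n(n+1)/2$ adaptively chosen *linear* measurements of that input. This number is optimal for every $n$. The case $n=1$ is the classical cylinder theorem for entire graphs. We deduce that, for Lipschitz gradients, Gaussian sampling comes close to every gradient attained in a ball, with a probability that depends on neither $m$ nor the nonlinear map. This leads to **Global-BA**, a label-only attack that needs no generator or reference model. On any regular decision boundary with an $n$-dimensional set of normals, it finds a perturbation within $\varepsilon$ of the *global* minimum using $\tilde O(m\,\varepsilon^{-n/2})$ queries. Neither exponent can be lowered. Without the hypothesis, exponentially many queries in $m$ are needed.

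## 1 Introduction

Low-dimensional models of gradients and functions with degenerate Hessians belong to different literatures. The former are used to reduce the query cost of blackbox attacks. Li et al. (2021) hypothesize that the gradients of a target model have a low-dimensional support, and they model it by a trained nonlinear projection $\mathbf f:\mathbb R^n\to\mathbb R^m$. The latter have been studied in geometry since Hesse. The two subjects meet because a gradient field with values in $\mathbf f(\mathbb R^n)$ has a Hessian of rank at most $n$. We use this connection to answer two questions. *What must a model look like if its gradients have a low-dimensional nonlinear support? What can an attacker do with this fact alone?*

Existing analyses of projection-based attacks treat one gradient at a time, as an unknown vector near the range of $\mathbf f$. They do not use the fact that all these vectors are derivatives of one function. This fact turns out to be a strong constraint. It does not confine the gradients to a fixed linear subspace, but it does confine them to a subspace of dimension about $n^2/2$ that is built one direction at a time.

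The constraint also changes what an attack can guarantee. Boundary attacks are local searches, and on a general smooth boundary they can miss the closest adversarial image. When the normals form a low-dimensional set, every nearby normal can be found by random sampling, and the global problem becomes tractable.

**Contributions:**

1. We prove that $n(n+1)/2$ adaptive linear measurements determine any gradient field with $n$-dimensional range. If only the unit normals of the decision boundary are constrained, $(n+1)(n+2)/2$ measurements determine the label and the normal (Theorem 1).
2. We prove a dimension-free lower bound on the probability of sampling near *each* gradient in a ball, with the optimal exponent (Theorem 2).
3. We give an attack that learns the support of the normals from labels and approximates the globally smallest perturbation (Theorem 3).
4. We show that both numbers in Theorem 1 are exactly optimal (Theorem 4), and that each exponent in Theorem 3 is optimal (Proposition 1).

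**Related Work:** Boundary attacks were introduced by Brendel et al. (2018). Chen et al. (2020) added Monte Carlo gradient estimation and analyzed convergence to stationary points. Rahmati et al. (2020) iterate between estimating a normal and searching along it, with guarantees when the curvature is small relative to the distance. We use this iteration locally. Li et al. (2020), Li et al. (2021) and Zhang et al. (2021) bound the cosine similarity of one gradient estimate under a given projection. One-bit compressed sensing with generative priors (Liu et al., 2020; Ma et al., 2026) also recovers a single vector from a known prior. Learning, optimization and testing with weak dependence on $m$ are known for functions of a *fixed* linear subspace (Fornasier et al., 2012; Wang et al., 2016; De et al., 2019). Here the support is nonlinear and unknown.

Hesse claimed that a homogeneous polynomial with vanishing Hessian determinant depends on fewer linear forms. Gordan and Noether (1876) refuted this. For Hessian rank one the conclusion holds even for smooth functions, by the cylinder theorem of Pogorelov and of Hartman and Nirenberg (1959). It fails from rank two onward (Sacksteder, 1960). Structural descriptions exist for small ranks (Dajczer and Gromoll, 1990; Wu and Zheng, 2002; de Bondt, 2016). We are not aware of an earlier sharp statement covering all ranks.

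Our proof borrows two ideas. The first is that the fibers of a Gauss map through points of maximal rank are complete affine subspaces (Chern and Lashof, 1957; Ferus, 1971). The second comes from Boolean decision trees, where one queries a set of variables that meets every certificate or every top-degree monomial (see Buhrman and de Wolf, 2002). Our extremal example extends the fibration of $\mathbb R^3$ by skew lines (see Ovsienko and Tabachnikov, 2013).

## 2 Problem Definition

**Boundary-Based Blackbox Attack.** As in Li et al. (2021), the target model is described by a difference function $S:\mathbb R^m\to\mathbb R$. We assume $S\in C^3$, but no bound below involves its third derivatives. An image $x$ is *adversarial* if $S(x)>0$, and a query reveals only this label. The decision boundary is $M=\{S=0\}$. For a target-image $x_{tgt}$ with $S(x_{tgt})<0$, let $d^*=\operatorname{dist}(x_{tgt},M)$.

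Norms are Euclidean, $B(x,R)$ is a closed ball, $Z$ is a standard Gaussian vector, and $n\ge1$.

**Definition 1** (Low-Dimensional Support). A set is *$n$-dimensional* if its $(n+1)$-dimensional Hausdorff measure is zero.

This includes the range of every locally Lipschitz $\mathbf f:\mathbb R^n\to\mathbb R^m$, with or without normalization of the output. In particular it includes the range of a neural decoder of any depth and with any weights.

**Definition 2** (Regular Boundary). $M$ is *$\tau$-regular* if $\nabla S\ne0$ on $M$ and, with $\nu=\nabla S/\|\nabla S\|$, the open balls of radius $\tau$ centered at $y\pm\tau\nu(y)$ lie in $\{\pm S>0\}$ for every $y\in M$.

**Definition 3** (Adaptive Linear Projection). An *adaptive linear projection of dimension $D$* assigns to each $x$ orthonormal vectors $w_1,\dots,w_D$, where $w_{j+1}$ depends on $x$ only through $\langle w_1,x\rangle,\dots,\langle w_j,x\rangle$. The *cell* of $x$ is $x+\{w_1,\dots,w_D\}^\perp$. The projection *determines* a map if the map is constant on every cell. The *depth* of a map is the least dimension of a projection that determines it.

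Equivalently, a nonconstant map has depth at most $D$ if its domain can be cut into parallel hyperplanes on each of which it has depth at most $D-1$. The gradient of $\|x\|^2$ has depth $m$. For a contrasting example, take
$$S(x)=\sum_{j=2}^m x_j\cos(jx_1).\tag{1}$$
Its gradients lie on a two-dimensional surface and span $\mathbb R^m$, so no fixed proper subspace contains them. Yet two measurements determine the gradient: first $x_1$, and then $\sum_j j\sin(jx_1)\,x_j$.

## 3 Global-BA: A Globally Optimal Boundary Blackbox Attack

The attack is given $n$, $\tau$, a center $x_0$, a radius $R\ge\tau$ and an accuracy $\varepsilon\in(0,1/2]$. For a single target-image, take $x_0=x_{tgt}$ and let $R$ also bound the distance to the source-image. Rescale so that $\tau=1$, and set
$$D=\frac{(n+1)(n+2)}2,\qquad a=\frac1{50D},\qquad \eta=\min\Big\{\frac a8,\ \frac{\sqrt\varepsilon}{8(R+1)}\Big\}.\tag{2}$$

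We use a standard subroutine, $\mathrm{Normal}(p,q)$. Given points with different labels at distance at most $\sqrt m$, it returns a unit vector within $\eta$ of $\nu(y)$ for some boundary point $y\in[p,q]$ (Lemma 6).

**Learn the Support of the Normals.** Run $J=\lceil C\eta^{-n}\log(1/\eta)\rceil$ independent trials, where $C=C(n,R)$. Each trial has three steps.

1. Draw $X=x_0+3RZ$ and an independent standard Gaussian $Z'$.
2. Set $u=\mathrm{Normal}(X-aZ',X+aZ')$.
3. Repeat $u\leftarrow\mathrm{Normal}(X-u/10,X+u/10)$ for $\lceil\log_9(1/\eta)\rceil$ rounds, and store $u$.

A trial is discarded if the inputs to any call fail the requirements of the subroutine.

**Move along the Learned Directions.** For each stored $u$, query $x_{tgt}+ru$ at $r=\frac12,1,\frac32,\dots$ until an adversarial image is found or $r>R+1$.

**Project Back to the Decision Boundary.** When an adversarial image is found, bisect the last step down to length $\varepsilon/2$ and keep the adversarial endpoint. Return the closest such endpoint over all $u$.

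The images $X$ lie at distance about $3R\sqrt m$ from $x_0$. The next section explains why they reveal every normal near $x_0$.

## 4 Analysis of Low-Dimensional Gradient Supports

### 4.1 The Structure Theorem

**Theorem 1** (Adaptive Linearization).

(a) *If $\nabla S(\mathbb R^m)$ is $n$-dimensional, then an adaptive linear projection of dimension at most $n(n+1)/2$ determines $\nabla S$. With at most one more direction, it also determines $S$, and $\nabla S(x)$ lies in the span of the directions assigned to $x$.*

(b) *If $M$ is $\tau$-regular and $\nu(M)$ is $n$-dimensional, then an adaptive linear projection of dimension at most $(n+1)(n+2)/2$ determines the label of every image and the normal at every boundary point. The normal lies in the span of the assigned directions.*

*Proof sketch.* Let $r\le n$ be the maximal rank of the Hessian. Through each point of rank $r$ passes a complete affine subspace of codimension $r$ on which the gradient is constant. Any two of these coincide or are disjoint, so their normal spaces share a nonzero vector. Measuring the $r$ normal coordinates of one of them therefore lowers the rank on every slice. Repeating this costs at most $n+(n-1)+\dots+1$ measurements.

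The restriction of $\nabla S$ to a slice is no longer a gradient field. We therefore work with a larger class of maps that is preserved on generic slices, and we reach the remaining slices by compactness. Appendix A gives the proof. ∎

*Remark.* In the notation of Li et al. (2021), the matrix of assigned directions has perfect alignment with the gradient and has $\beta_{\mathbf f}=0$. The rule that selects the directions depends on $S$, so Theorem 1 describes the model and is not itself an estimator. Global-BA uses only the existence of the rule.

### 4.2 Sampling and Query Complexity

**Theorem 2** (Every Gradient Is Visible). *Suppose $\nabla S$ is $\beta$-Lipschitz and has $n$-dimensional range. For every $x\in B(x_0,R)$ and $\varepsilon\in(0,1]$,*
$$\Pr\big[\,\|\nabla S(x_0+RZ)-\nabla S(x)\|\le\varepsilon\beta R\,\big]\ \ge\ c_n\varepsilon^n,\qquad c_n=\frac{2^{-n}(n+1)^{-n(n+1)}}{20}.$$
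*Consequently, $\nabla S(B(x_0,R))$ is covered by at most $c_n^{-1}\varepsilon^{-n}$ balls of radius $2\varepsilon\beta R$.*

*Proof sketch.* Under Gaussian measures, a map of depth $D$ behaves like a function of $D$ variables. Changing the center or the variance then costs a factor independent of $m$. To obtain the exponent $n$ rather than $D$, we move from $x$ to a point with nearly the same gradient whose fiber contains a large flat disc of codimension at most $n$. See Appendix B. ∎

*Remark.* A quadratic in $n$ variables shows that the exponent is optimal. It is essential that the map be a gradient. Consider $\sum_i\chi(x-e_i)e_i$, where $\chi$ is a radial bump supported in $B(0,1/2)$ with $\chi(0)=1$. This map is Lipschitz and has one-dimensional range, but it takes all $m$ values $e_i$ on the unit ball.

**Theorem 3** (Global Optimality). *Suppose $M$ is $\tau$-regular and $\nu(M)$ is $n$-dimensional. There is a constant $C=C(n,R/\tau)$ such that the learning phase of Global-BA uses at most*
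$$C\,m\,\varepsilon^{-n/2}\log^3(m/\varepsilon)$$
*queries, and with probability at least $0.99$ the following holds. For every target-image in $B(x_0,R)$ with $d^*\le R$, the remaining steps return an adversarial image at distance at most $d^*+\varepsilon\tau$. They use at most $C\varepsilon^{-n/2}\log^2(1/\varepsilon)$ queries.*

*Proof sketch.* An optimal perturbation points along the normal at its endpoint. An angular error of order $\sqrt\varepsilon$ lengthens it by order $\varepsilon$. A version of Theorem 2 for boundaries shows that the learning phase finds every relevant normal to this accuracy. See Appendix C. ∎

We can now answer the two questions.

**What must a model with a low-dimensional gradient support look like?** It is computed by a linear decision tree, with real-valued answers, of depth at most $n(n+1)/2+1$. Example (1) shows that a fixed linear projection cannot replace a nonlinear one exactly. An adaptive linear projection always can.

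**What can an attacker do with this fact alone?** The attacker can learn the support from labels and approximate the global optimum. The input dimension enters the query cost only in the learning phase, which is shared by all target-images in the ball.

## 5 Extremal Examples

**Theorem 4** (Optimality of the Dimension). *For every $n\ge1$:*

(a) *There is a $C^\infty$ function whose gradients lie in the range of a smooth $\mathbf f:\mathbb R^n\to\mathbb R^m$ and whose gradient has depth exactly $n(n+1)/2$.*

(b) *There is a smooth regular boundary with $n$-dimensional normals whose label has depth exactly $(n+1)(n+2)/2$.*

(c) *There is a rational function without real poles whose gradients lie in the range of a quadratic $\mathbf f:\mathbb R^n\to\mathbb R^m$ and whose gradient has depth $n+\lfloor n^2/4\rfloor$.*

*Proof sketch.* Consider the system $(I+A)t=u$, with $A$ skew-symmetric. The inputs $(u,A)$ that have a given solution $t$ form an affine subspace of codimension $n$. We show that finding $t$ nevertheless requires all $n(n+1)/2$ measurements. Thin tubes around finitely many of these subspaces give (a) and (b). A saddle-point problem gives (c). See Appendix D. ∎

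**Proposition 1** (Query Lower Bound). *Let $m\ge n+1$ and $R=2\tau$, and let $\varepsilon$ be below an absolute constant. Any attack that, on every instance of Theorem 3 with $x_{tgt}=x_0$, reaches distance $d^*+\varepsilon\tau$ with probability $2/3$ needs $\Omega\big(m+(c/\varepsilon)^{n/2}\big)$ queries. Here $c>0$ is absolute.*

For $n=m-1$ the hypothesis on the normals is vacuous, and the bound is exponential in $m$.

## 6 Conclusion

An $n$-dimensional nonlinear support for the gradients of a model can always be replaced by $n(n+1)/2$ adaptive linear measurements, and in general by no fewer. This structure allows globally optimal label-only attacks at a cost nearly linear in the input dimension.

Our hypothesis is exact and global, and queries may be made anywhere in $\mathbb R^m$ with arbitrary precision. We do not claim that trained networks satisfy the hypothesis, and we have not proved a version for approximate supports. It also remains open whether $c_n$ can be taken to be $e^{-O(n)}$, and whether the product in Theorem 3 can be replaced by a sum.

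## A Proof of the Structure Theorem

Let $E$ be a finite-dimensional Euclidean affine space. Call a $C^2$ map $T:E\to\mathbb R^d$ *ruled* if, at every $x$ in some dense open set,
$$DT(x)v=0\quad\Longrightarrow\quad D^2T(x)[v,v]=0.\tag{3}$$
The *rank of $T$* is the maximal rank of $DT(x)$. A $C^1$ map with $n$-dimensional range has rank at most $n$, since otherwise its range contains an embedded $(n+1)$-dimensional disc.

**Lemma 1.** *If $S\in C^3(\mathbb R^m)$, then $\nabla S$ and $(S,\nabla S)$ are ruled.*

*Proof.* The rank of $H=\nabla^2S$ is lower semicontinuous and takes finitely many values. It is therefore locally constant on a dense open set. Near a point $x$ of this set, any $v\in\ker H(x)$ extends to a $C^1$ field $V$ with $HV=0$. Differentiating $\langle HV,V\rangle=0$ in an arbitrary direction $w$ gives $D^3S(x)[w,v,v]=0$. This is (3) for $\nabla S$. Since also $D^2S(x)[v,v]=0$, (3) holds for $(S,\nabla S)$. ∎

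The next lemma is the classical completeness argument, in the generality that we need.

**Lemma 2.** *Let $T$ be ruled, and let $DT$ have rank at most $r$ on an open set $O$ and rank $r$ at $x\in O$. If $v\in\ker DT(x)$ and $[x,x+v]\subset O$, then on this segment $T$ is constant and $DT$ has rank $r$.*

*In particular, if $O=E$, then $T$ and $\ker DT$ are constant on all of $x+\ker DT(x)$.*

*Proof.* Let $U\subset O$ be the open set where the rank is $r$. The orthogonal projection $\Pi(z)$ onto $\ker DT(z)$ is $C^1$ on $U$. By continuity and polarization, (3) gives $D^2T[\Pi\,\cdot,\Pi\,\cdot]=0$ throughout $U$.

Let $\Pi'$ be the derivative of $\Pi$ in a kernel direction. Differentiating $DT\,\Pi=0$ gives $DT\,\Pi'=0$. Thus $\Pi'=\Pi\Pi'$, and by transposition $\Pi'=\Pi'\Pi$. Differentiating $\Pi^2=\Pi$ now gives $\Pi'=2\Pi'$, so $\Pi'=0$.

Consider the $C^1$ field $V(z)=\Pi(z)v$ on $U$. Both $T$ and $\Pi$ are constant along its integral curves. Its flow is therefore $z\mapsto z+sV(z)$, and $T(z+sV(z))=T(z)$ on the open domain of the flow. Let $b$ be the maximal existence time of the curve from $x$. Differentiating in $z$ gives
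$$DT(x+sv)\,\big(I+s\,DV(x)\big)=DT(x),\qquad 0\le s<b.$$
If $b\le1$, this identity persists at $s=b$. Then $DT$ has rank at least $r$ at $x+bv\in O$, so this point lies in $U$ and the curve continues. Hence $b>1$.

When $O=E$, the kernel at each point of $x+\ker DT(x)$ contains $\ker DT(x)$ and has the same dimension. ∎

**Lemma 3.** *Restriction to an affine subspace does not increase depth. A locally uniform limit of continuous maps of depth at most $D$ has depth at most $D$.*

*Proof.* We use induction on $D$. Both claims are clear for $D=0$.

An affine subspace either lies in one hyperplane of the first measurement, or is cut by these hyperplanes into parallel hyperplanes of its own. The induction hypothesis applies in both cases.

Now let $T_k\to T$, and identify $E$ with a vector space. Pass to a subsequence along which the first directions $w^k$ converge to some $w$. Choose orthogonal maps $Q_k\to I$ with $Q_kw=w^k$. On each hyperplane $\{\langle w,x\rangle=s\}$, the maps $T_k\circ Q_k$ have depth at most $D-1$ and converge locally uniformly to $T$. The induction hypothesis applies again. ∎

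**Proposition 2.** *A ruled map of rank $r$ has depth at most $r(r+1)/2$.*

*Proof.* We use induction on $r$. If $r=0$, the map is constant. Otherwise, identify $E$ with a vector space and write $K(x)=\ker DT(x)$. Fix a point $x_1$ of rank $r$ and put $K=K(x_1)$. Use $r$ measurements to read the coordinates in $K^\perp$. This leaves a slice $s+K$ with $s\in K^\perp$.

*The rank drops on every slice.* For every $x$,
$$\operatorname{rank}\big(DT(x)|_K\big)=\operatorname{rank}DT(x)-\operatorname{codim}\big(K+K(x)\big).$$
Suppose the left side equals $r$. Then $x$ has rank $r$ and $K+K(x)=E$, so the affine subspaces $x_1+K$ and $x+K(x)$ meet. By Lemma 2, the kernel at a common point equals both $K$ and $K(x)$. Hence $K=E$, which contradicts $r\ge1$.

*Generic slices are ruled.* Let $G$ be a dense open set on which (3) holds. For each nonempty $O$ in a countable base of $K$, the set of $s$ with $(s+O)\cap G\ne\emptyset$ is open and dense in $K^\perp$. By Baire's theorem, $G\cap(s+K)$ is dense in $s+K$ for a dense set of $s$. For these $s$, the restriction of $T$ to $s+K$ is ruled. By induction, it has depth at most $r(r-1)/2$.

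The maps $T(s+\cdot)$ on $K$ depend continuously on $s$ in the locally uniform topology. Lemma 3 therefore extends this bound to every slice. The total depth is at most $r+r(r-1)/2$. ∎

For boundaries, rescale so that $\tau=1$. Definition 2 then says that, for $y\in M$,
$$\|h\|^2<\pm2\langle h,\nu(y)\rangle\quad\Longrightarrow\quad\pm S(y+h)>0.\tag{4}$$
Balls on opposite sides are disjoint, so $\|y-y'\pm(\nu(y)+\nu(y'))\|\ge2$ for $y,y'\in M$. Squaring and adding these two inequalities gives
$$\|\nu(y)-\nu(y')\|\le\|y-y'\|.\tag{5}$$

We may assume $M\neq\emptyset$. Let $d$ be the signed distance to $M$, positive where $S>0$. Let $\pi(x)$ be the nearest boundary point to $x$ when $|d(x)|<1$. Fix a smooth, odd, nondecreasing function $\psi$ with $\psi(s)=s$ for $|s|\le1/4$ and $\psi$ constant for $s\ge1/2$.

**Lemma 4.** *If $M$ is $1$-regular and $\nu(M)$ is $n$-dimensional, then*
$$T_M=\big(\psi\circ d,\ \nabla(\psi\circ d)\big)$$
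*is ruled, has rank at most $n+1$, and is $L_0$-Lipschitz for an absolute constant $L_0\ge1$. Wherever its first coordinate lies in $(-1/4,1/4)$, it equals $(d,\nu\circ\pi)$.*

*Proof.* By (4) and (5), $(y,s)\mapsto y+s\nu(y)$ is a $C^2$ diffeomorphism from $M\times(-1,1)$ onto $\{|d|<1\}$. On this set $\nabla d=\nu\circ\pi$ is $C^2$. Hence $\psi\circ d\in C^3(\mathbb R^m)$, and Lemma 1 applies.

The Hessian of $d$ has rank at most $n$. The kernel of $DT_M$ contains $\ker\nabla^2d\cap(\nabla d)^\perp$, which gives the rank bound. The nonzero eigenvalues of $\nabla^2d$ have the form $\kappa/(1+d\kappa)$, where $\kappa\in[-1,1]$ is a principal curvature. They are at most $2$ in absolute value on $\{|d|\le1/2\}$, and $T_M$ is locally constant elsewhere. This gives the Lipschitz bound. The last claim follows from the choice of $\psi$. ∎

*Proof of Theorem 1.* (a) Apply Lemma 1 and Proposition 2 to $\nabla S$. On a cell, the gradient is a constant $g$. If $g$ has a nonzero component parallel to the cell, take that component as the next direction. Then $g$ is orthogonal to the new cell, so $S$ is constant on it.

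(b) Apply Proposition 2 to $T_M$. This map determines the label, and it determines the normal on $M$. The cell of a boundary point lies in $M$, so it is orthogonal to the normal. ∎

## B Proof of the Sampling Bound

**Lemma 5.** *Let $T$ be continuous with depth at most $D$, and let $0<\sigma<1$.*

(a) *If $T$ is constant on $B(x,\rho)$, then $\Pr[T(x+\sigma Z)=T(x)]\ge1-D\sigma^2/\rho^2$.*

(b) *For all points $x,y$ and all Borel sets $\mathcal B$,*
$$\Pr[T(x+\sigma Z)\in\mathcal B]\le\sigma^{-D}\exp\Big(\frac{\|x-y\|^2}{2(1-\sigma^2)}\Big)\Pr[T(y+Z)\in\mathcal B].$$

*Proof.* Both claims are clear for constant maps. Otherwise, condition on the first measurement, with direction $w$, and use induction on $D$. The events involve only $T$, so the rule that selects the directions need not be measurable.

(a) We prove the lower bound $\Pr[\sigma^2\chi_D^2\le\rho^2]$, from which the claim follows by Markov's inequality. Given $\sigma\langle w,Z\rangle=s$ with $|s|<\rho$, the map is constant on a ball of radius $\sqrt{\rho^2-s^2}$ in the slice, centered at the conditional mean. The conditional probability is thus at least $\Pr[\sigma^2\chi^2_{D-1}\le\rho^2-s^2]$. Integrate over $s$.

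(b) The ratio of the two densities of the first measurement is at most
$$\sigma^{-1}\exp\Big(\frac{\langle w,x-y\rangle^2}{2(1-\sigma^2)}\Big).$$
On each slice, the conditional means are at squared distance $\|x-y\|^2-\langle w,x-y\rangle^2$. Multiply this ratio by the inductive bound and integrate. ∎

**Proposition 3.** *Let $T$ be ruled and $L$-Lipschitz, with rank at most $k$, where $k\ge1$. For $x\in B(x_0,R)$ and $\varepsilon\in(0,1]$,*
$$\Pr\big[\|T(x_0+RZ)-T(x)\|\le\varepsilon LR\big]\ge c_k\varepsilon^k.$$

*Proof.* Normalize so that $x_0=0$ and $L=R=1$. Put $D=k(k+1)/2$, $\rho=1/(k+1)$ and $\sigma=\rho^2$. Define the open sets
$$O_j=\big\{z:\ \|z-x\|<(j+1)\rho,\ \ \|T(z)-T(x)\|<\varepsilon/2\big\}.$$
Let $r$ be the largest integer such that $O_r$ contains a point $x'$ of rank at least $r$. Then $0\le r\le k$ and $\|x'\|\le2$. By maximality, the rank is at most $r$ on $O_{r+1}$. In particular, it equals $r$ at $x'$.

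Let $K=\ker DT(x')$. By Lemma 2 and continuity, $T$ is constant along each ray from $x'$ with direction in $K$, up to and including its first exit from $O_{r+1}$. The ray can therefore exit only by violating the distance constraint. So $T$ is constant on $(x'+K)\cap B(x',\rho)$.

Split $Z=Z_K+Z_\perp$ into independent components in $K$ and $K^\perp$. By Proposition 2 and Lemma 3, the restriction of $T$ to $x'+K$ has depth at most $D$. Lemma 5(a) gives
$$\Pr[T(x'+\sigma Z_K)=T(x')]\ge1-D\rho^2\ge1/2.$$
With probability at least $(\varepsilon/2)^k$, all $r$ coordinates of $Z_\perp$ lie in $[-\varepsilon,\varepsilon]$. In that case $\sigma\|Z_\perp\|\le\varepsilon/2$. Hence
$$\Pr\big[\|T(x'+\sigma Z)-T(x)\|\le\varepsilon\big]\ge\tfrac12(\varepsilon/2)^k.$$
Finally, apply Lemma 5(b) to the centers $x'$ and $0$. Since $\sigma\le1/4$, the factor lost is at most $\sigma^{-D}e^{32/15}\le10(k+1)^{k(k+1)}$. ∎

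*Proof of Theorem 2.* Apply Proposition 3 to $\nabla S$. Gradients more than $2\varepsilon\beta R$ apart give disjoint events. A maximal family of such gradients has at most $c_n^{-1}\varepsilon^{-n}$ members and provides the cover. ∎

## C Proof of Global Optimality

Throughout this appendix $\tau=1$, and $D,a,\eta$ are as in (2). The first lemma is standard (compare Lowd and Meek, 2005; Scheinberg and Xiong, 2026).

**Lemma 6.** *$\mathrm{Normal}(p,q)$ can be implemented with $O(m\log(m/\eta))$ queries.*

*Proof.* Let $\gamma=c\eta/m^2$ for a small absolute constant $c$. Bisect $[p,q]$ down to length $\gamma^2$. The final segment contains a point $y\in M$. Let $p'$ be one of its endpoints and write $\nu=\nu(y)$. By (4), for a unit vector $e$, the label of $p'+\gamma e$ gives the sign of $\langle e,\nu\rangle$ whenever $|\langle e,\nu\rangle|>3\gamma$.

With $m$ such queries, orient the axes so that every $\nu_i\ge-3\gamma$. With $m-1$ comparisons of coordinates, find $j$ such that $\nu_j\ge\max_i\nu_i-5m\gamma$. Then $\nu_j\ge1/(2\sqrt m)$, and all ratios $\nu_i/\nu_j$ lie in $[-2,2]$.

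Bisect over $\lambda\in[-2,2]$, querying the direction of $e_i-\lambda e_j$. This finds each ratio to within $O(\sqrt m\,\gamma)$ in $O(\log(1/\gamma))$ queries. The normalized vector of ratios is within $O(m\gamma)\le\eta$ of $\nu$. ∎

**Lemma 7.** *Fix $X$ with $|d(X)|\le a/2$. With probability at least $1/6$ over $Z'$, the trial stores a vector within $2\eta$ of $\nu_0=\nu(\pi(X))$.*

*Proof.* Put $d_0=d(X)$. By Lemma 4 and Proposition 2, $T_M$ is constant on $X+W^\perp$ for some subspace $W$ of dimension at most $D$. Since $d$ is constant there, $\nu_0\in W$. Let $P_W$ be the orthogonal projection onto $W$. With probability at least $0.31-\frac19-\frac1{100}>\frac16$,
$$|\langle Z',\nu_0\rangle|\ge1,\qquad\|P_WZ'\|\le3\sqrt D,\qquad\|Z'\|\le10\sqrt m.$$
Assume these inequalities hold.

*Step 2 of the trial.* For $s\in[-1,1]$, the point $y_s=X+saP_{W^\perp}Z'-d_0\nu_0$ lies on $M$ and has normal $\nu_0$. Moreover,
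$$X+saZ'=y_s+h_s,\qquad h_s=d_0\nu_0+saP_WZ',\qquad\|h_s\|\le3.5\,a\sqrt D.$$
Thus $\|h_s\|^2<a$. The two numbers $\langle h_{\pm1},\nu_0\rangle$ have opposite signs and absolute values at least $a/2$. By (4), the points $X\pm aZ'$ have different labels, and their distance is at most $\sqrt m$. By (5), every boundary point between them has normal within $3.5\,a\sqrt D<0.05$ of $\nu_0$. So Step 2 returns $u$ with $\|u-\nu_0\|\le1/2$.

*Step 3 of the trial.* Suppose $\alpha=\|u-\nu_0\|\le1/2$, so that $\langle u,\nu_0\rangle\ge7/8$. For $|s|\le1/10$, write $X+su=\pi(X)+h$ with $h=d_0\nu_0+su$. Then $\|h\|\le0.11$. At $s=\pm1/10$ we have $\pm\langle h,\nu_0\rangle\ge0.07$, so the endpoints have different labels by (4).

At a boundary point of this segment, (4) gives $|\langle h,\nu_0\rangle|\le\|h\|^2/2\le0.055\|h\|$. The component of $h$ orthogonal to $\nu_0$ has norm at most $\alpha/10$. Hence $\|h\|\le\alpha/9$. By (5), one round replaces $\alpha$ by at most $\alpha/9+\eta$. After the stated number of rounds, the error is at most $\eta/2+9\eta/8\le2\eta$. ∎

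*Proof of Theorem 3.* For $y\in M\cap B(x_0,2R)$, define the event
$$\mathcal E_y=\big\{|d(X)|\le a/2,\ \ \|\nu(\pi(X))-\nu(y)\|\le\eta\big\}.$$
Consider the points $z=y+s\nu(y)$ with $s\in3\eta\mathbb Z\cap[-a/4,a/4]$. There are at least $a/(12\eta)$ of them, they lie in $B(x_0,3R)$, and $T_M(z)=(s,\nu(y))$. The events $\|T_M(X)-T_M(z)\|\le\eta$ are disjoint and contained in $\mathcal E_y$. Proposition 3 and Lemma 4 give
$$\Pr[\mathcal E_y]\ge\frac a{12\eta}\,c_{n+1}\Big(\frac\eta{3RL_0}\Big)^{n+1}=c'\eta^n,$$
where $c'$ depends only on $n$ and $R$.

Take a maximal family of normals of $M\cap B(x_0,2R)$ with pairwise distances greater than $2\eta$. The corresponding events are disjoint, so the family has at most $1/(c'\eta^n)$ members. By Lemma 7, one trial stores a vector within $3\eta$ of a given member with probability at least $c'\eta^n/6$. By a union bound, with probability $0.99$ this happens for every member within $J$ trials. Every normal of $M\cap B(x_0,2R)$ is then within $5\eta$ of a stored vector. Lemma 6 gives the query count for this phase.

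Now fix a target-image and a nearest boundary point $x^*$. Then $x^*\in B(x_0,2R)$ and $x^*=x_{tgt}+d^*\nu^*$, where $\nu^*=\nu(x^*)$. Let $u$ be a stored vector within $5\eta$ of $\nu^*$. For $r\in[d^*+\varepsilon/2,\ d^*+1]$,
$$\|ru-(d^*+1)\nu^*\|^2=(d^*+1-r)^2+r(d^*+1)\|u-\nu^*\|^2\le1-\frac\varepsilon2+25(R+1)^2\eta^2<1.$$
So $x_{tgt}+ru$ lies in the open unit ball centered at $x^*+\nu^*$, and it is adversarial.

The search along $u$ therefore stops at some $r\le d^*+1$. During bisection, the non-adversarial endpoint always has $r<d^*+\varepsilon/2$. The final adversarial endpoint thus has $r\le d^*+\varepsilon$. Each stored direction costs $O(R+\log(1/\varepsilon))$ queries. ∎

## D Proofs of the Lower Bounds

Let $\mathcal X=\mathbb R^n\times\mathrm{Skew}(n)$, with the Frobenius norm on matrices. In this appendix, $D=\dim\mathcal X=n(n+1)/2$. The matrix $I+A$ is invertible for skew-symmetric $A$, and its inverse has operator norm at most $1$. For $x=(u,A)$, define
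$$t(x)=(I+A)^{-1}u,\qquad\text{so that}\qquad Dt(x)(u',A')=(I+A)^{-1}\big(u'-A't(x)\big).$$
The fibers $L_t=\{(u,A):u=(I+A)t\}$ are disjoint affine subspaces of codimension $n$. The direction space of $L_t$ is $K_t=\{(A't,A'):A'\in\mathrm{Skew}(n)\}$.

**Lemma 8.** *Let $E_0\supset\dots\supset E_l$ be affine subspaces of $\mathcal X$, each a hyperplane in the previous one. Let $V_j$ be their direction spaces, and assume $V_0\supset\mathbb R^n\times\{0\}$. Suppose $x\in E_l$ is a point of maximal rank of $t|_{E_j}$ for every $j$. If $V_l\subset K_{t(x)}$, then $V_l=\{0\}$.*

*Proof.* Write $x=(u,A)$, $t=t(x)$ and $Y_j=Dt(x)V_j$. Then $Y_0=\mathbb R^n$ and $Y_l=\{0\}$, and $Y_{j+1}$ has codimension at most one in $Y_j$. Take $v=(A't,A')\in V_l$.

By the constant rank theorem, $t$ maps a neighborhood of $x$ in $E_j$ onto a submanifold. Its tangent space at $t(x')$ is $Dt(x')V_j$. Since $t(x+sv)=t$, we get $Dt(x+sv)V_j=Y_j$ for small $s$. Equivalently,
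$$(I+A+sA')Y_j=\{u''-A''t:\ (u'',A'')\in V_j\}.$$
The right side does not depend on $s$. Therefore
$$A'Y_j\subset(I+A)Y_j\qquad\text{for every }j.\tag{6}$$

We show by downward induction that the alternating form $(b,c)\mapsto\langle c,A'b\rangle$ vanishes on $Y_j\times Y_j$. This is clear for $j=l$. Suppose it holds for $j+1$, and let $b\in Y_{j+1}$. By (6), $A'b=(I+A)c$ for some $c\in Y_{j+1}$. Then $0=\langle c,A'b\rangle=\|c\|^2$, so $A'b=0$. An alternating form whose kernel has codimension at most one is zero, which proves the claim for $j$.

Taking $j=0$ gives $A'=0$, and so $v=0$. ∎

**Admissible answers.** The rank condition in Lemma 8 can be secured one measurement at a time. The map $t$ is rational, so on any affine subspace its rank is maximal wherever a suitable nonzero polynomial does not vanish. Suppose $p_j$ is a nonzero polynomial on $E_j$ whose nonvanishing guarantees maximal rank for $E_0,\dots,E_j$. In any family of parallel hyperplanes of $E_j$, it vanishes identically on only finitely many. Call the others *admissible*. For an admissible $E_{j+1}$, let $p_{j+1}$ be the product of $p_j|_{E_{j+1}}$ and the polynomial for $E_{j+1}$.

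*Proof of Theorem 4.* **(a)** Let $F_k=k^{-1}\mathbb Z^n\cap[-1,1]^n$. For distinct $t,t'\in F_k$, put $b=t-t'$. The functional $(u,A)\mapsto\langle b,u-At\rangle$ has norm at most $\|b\|\sqrt{n+1}$. It equals $\langle b,t\rangle$ on $L_t$ and $\langle b,t'\rangle$ on $L_{t'}$. Hence
$$\operatorname{dist}(L_t,L_{t'})\ge3r_k,\qquad\text{where } r_k=\frac1{3k\sqrt{n+1}}.$$
Let $\Omega_k$ be the union of the open tubes of radius $r_k$ around $L_t$ for $t\in F_k$. Choose a smooth $\chi$ that is positive on $[0,1)$ and zero on $[1,\infty)$, and set
$$S_k(x)=\sum_{t\in F_k}\chi\big(\operatorname{dist}(x,L_t)^2/r_k^2\big).$$
The gradients of $S_k$ lie in finitely many bounded $n$-dimensional discs. These are contained in the range of one smooth map $\mathbf f:\mathbb R^n\to\mathcal X$. We need two properties of $\Omega_k$.

*(i) For a fixed ball $B$, the volume of $\Omega_k\cap B$ is bounded below independently of $k$.* For each $\|A\|\le1$, the section of $\Omega_k$ contains at least $k^n$ disjoint balls of radius $r_k$, with centers of norm at most $2\sqrt n$. The claim follows by Fubini's theorem.

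*(ii) If $\nabla S_k$ is constant on a line through $x\in\Omega_k$, then the line is parallel to some $L_{t'}$ with $\|t'-t(x)\|\le1/k$.* On the line, $S_k$ is affine and bounded, so it is constant and positive. The line thus stays in one tube, and so it is parallel to the axis $L_{t'}$ of that tube. Also $\|t(x)-t'\|\le\|u-(I+A)t'\|\le r_k\sqrt{n+1}$.

Suppose that every $\nabla S_k$ is determined by a projection of dimension $D-1$. Its cells are lines. Append the direction of each line as a last measurement. Passing to subsequences, we construct for $j=0,\dots,D$ slices $E_j^k$, reached after $j$ measurements of the $k$-th projection, with three properties:

- The slices $E_j^k$ converge to an affine subspace $E_j$.
- The chain $\mathcal X=E_0\supset\dots\supset E_j$ is admissible.
- The $(D-j)$-dimensional volume of $\Omega_k\cap B\cap E_j^k$ is bounded below independently of $k$. For $j=D$, this means the set is nonempty.

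The case $j=0$ is (i). Given stage $j$, pass to a subsequence along which the next directions converge to some $w$. By Fubini's theorem, there is $c>0$ such that, for every $k$, the answers whose slices meet $\Omega_k\cap B$ in volume at least $c$ form a set of length at least $c$. These sets lie in a fixed bounded interval. Only finitely many answers for $w$ on $E_j$ are inadmissible, so we can choose our answers at a fixed positive distance from all of them. A convergent subsequence of these answers gives stage $j+1$.

At the end we have points $x^k\in\Omega_k$ converging to a point $x$ with $p_D(x)\ne0$. By (ii), the direction of the line $E_{D-1}$ lies in $K_{t(x)}$. This contradicts Lemma 8. So some $\nabla S_k$ has depth $D$.

**(b)** Use the same construction with $n+1$ in place of $n$, and take $\Omega_k$ as the adversarial region. Its boundary is smooth and $(r_k/2)$-regular. Its normals lie in finitely many $n$-spheres. A line of constant label through a point of $\Omega_k$ stays in one tube, so the conclusion of (ii) holds. The same argument applies.

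**(c)** Let $p=\lfloor n/2\rfloor$ and $q=n-p$. For $(u_1,u_2,Q)\in\mathbb R^p\times\mathbb R^q\times\mathbb R^{p\times q}$, define
$$S(u_1,u_2,Q)=\max_{t_1}\min_{t_2}\Big\{\langle t_1,u_1\rangle-\langle t_2,u_2\rangle-t_1^{\top}Qt_2-\tfrac12\|t_1\|^2+\tfrac12\|t_2\|^2\Big\}.$$
The saddle point solves $(I+A)t=u$ with $A=\begin{pmatrix}0&Q\\-Q^\top&0\end{pmatrix}$. So $S$ is rational without real poles, and
$$\nabla S=(t_1,\,-t_2,\,-t_1t_2^\top).$$
Identify the domain with a subspace $E_0\subset\mathcal X$ of dimension $n+pq$. Suppose $n+pq-1$ measurements determine $\nabla S$, and answer each of them admissibly. Then $t$ is constant on the remaining line, which contradicts Lemma 8. ∎

*Proof of Proposition 1.* Take $x_{tgt}=0$, $R=1$ and $\tau=1/2$. By averaging, it suffices to consider deterministic attacks with $N$ queries on a random instance.

First take $S(x)=\langle g,x\rangle-1$, with $g$ uniform on the sphere. The attack has at most $2^N$ possible outputs. An output of norm at most $2$ is adversarial with probability at most $e^{-m/8}$. Hence $2^Ne^{-m/8}\ge2/3$.

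Next, let the label depend only on the first $n+1$ coordinates. Start with the unit ball of $\mathbb R^{n+1}$ as the non-adversarial region. For a large absolute constant $C_0$, its boundary sphere contains at least $(c/\varepsilon)^{n/2}$ disjoint caps of radius $\sqrt{C_0\varepsilon}$, with centers $\omega_i$. Instance $i$ replaces the ball by the body with radial function
$$1-\varepsilon\,\chi\big(\|\omega-\omega_i\|^2/(C_0\varepsilon)\big),$$
where $\chi$ is as above with $\max\chi=\chi(0)=1$.

For large $C_0$ and small $\varepsilon$, this body is convex with principal curvatures at most $2$. By Blaschke's rolling theorem, such a body contains a tangent ball of radius $1/2$ at each boundary point. So the boundary is $\frac12$-regular, its normals lie in an $n$-sphere, and $d^*=1-\varepsilon$.

A successful output has norm less than $1$, so it lies in the $i$-th dent. Run the attack on the undented ball. Its queries and its output touch at most $N+1$ dents, and it fails on every other instance. Therefore $N+1\ge\frac23(c/\varepsilon)^{n/2}$. Combining the two bounds proves the claim. ∎
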